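# Sparsistency of the Edge Lasso without a Tuning Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge lasso is called sparsistent when some choice of its tuning parameter recovers the signed jumps of a piecewise constant signal on a graph. That choice may depend on the signal. We ask whether a procedure that sees only the data can do as well. It cannot: on the 2D grid, every estimator fails with probability tending to one on some sequence of signals for which the edge lasso is sparsistent.

We then determine the cost exactly. To recover every signal that the best tuning recovers with a fixed probability $\Phi(t)>1/2$, the signal-to-noise ratio must, in the worst case, grow by the factor $(1+o(1))\sqrt{2\log\log n}/t$, where $n$ is the number of vertices. A simple rule attains this factor on every graph, with no further condition on the signal: take the smallest tuning parameter whose output is stable under added noise. On the 1D grid the factor $\sqrt{\log\log n}$ disappears. For general penalty matrices the cost can be at least $(1-o(1))\sqrt{2\log n}/t$.

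## 1 Introduction

Let $G=(V,E)$ be a connected simple graph with $n$ vertices and incidence matrix $D$. We observe

$$y=\beta+\epsilon,\qquad \epsilon\sim N(0,I),$$

where the known noise level has been scaled to one. The goal is to recover the *pattern* $s(\beta)=\operatorname{sign}(D\beta)$. The edge lasso estimates it by $\hat s_\lambda(y)=\operatorname{sign}(D\hat\beta_\lambda(y))$, where

$$\hat\beta_\lambda(y)=\arg\min_b\ \tfrac12\|y-b\|_2^2+\lambda\|Db\|_1,\qquad\lambda\ge0. \tag{1}$$

Sharpnack, Rinaldo and Singh [13] showed that this estimator can succeed at a vanishing signal-to-noise ratio (SNR). Their definition of sparsistency counts a success whenever *some* sequence of tuning parameters works. On a graph this is a substantial concession. The right $\lambda$ depends on the cuts inside the unknown clusters, and it can vary by powers of $n$ between signals on the same graph. We therefore ask whether the signals credited to the edge lasso can all be recovered by one procedure, and if not, how much more signal such a procedure needs.

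Earlier guarantees for choosing $\lambda$ hold under additional conditions. The closest work is that of Sun, Wang and Fang [15], who choose the smallest $\lambda$ whose selected set is stable under sample splitting; see also [10, 11]. Their consistency theorem assumes bounds on selection probabilities along the solution path. Chichignoud, Lederer and Wainwright [3] tune the lasso under a sup-norm error bound with a known constant, and then threshold. Information criteria [5] need conditions on the design and the signal strength. Sardy and Monajemi [12] give an explicit $\lambda$ for exact segmentation of certain alternating signals in one dimension. We know of no earlier guarantee whose only hypothesis is that the best tuning succeeds, and of no lower bound for that problem.

We measure the cost of tuning by letting the oracle face noise that is $\kappa$ times larger than ours. Write $\Phi$ for the standard normal distribution function.

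**Definition 1.1.** *For $\kappa\ge1$ and $t>0$, let $\mathcal R(\kappa,t)$ be the set of $\beta$ for which some $\lambda\ge 0$ satisfies*

$$\mathbb P\{\hat s_\lambda(\beta+\kappa\epsilon)=s(\beta)\}\ge\Phi(t).$$

*Taking the infimum over all estimators $\tilde s$, possibly randomized, set*

$$\operatorname{Err}(G,\kappa,t)=\inf_{\tilde s}\ \sup_{\beta\in\mathcal R(\kappa,t)}\mathbb P\{\tilde s(\beta+\epsilon)\ne s(\beta)\}.$$

Sparsistency in the sense of [13] means that $\beta_n\in\mathcal R(1,t_n)$ for some $t_n\to\infty$.

**Theorem 1.2.** *Fix $\zeta\in(0,1)$ and $t_0>0$, and let $\kappa\ge1$ and $t\ge t_0$ depend on $n$.*

1. *If $\kappa\ge(1+\zeta)\sqrt{1+2t^{-2}\log\log n}$, then $\operatorname{Err}\to0$ on every sequence of graphs. This is achieved by solving $(\log n)^{O(1)}$ instances of (1).*
2. *If $\kappa\le(1-\zeta)\,t^{-1}\sqrt{2\log\log n}$, then $\operatorname{Err}\to1$ on the $\sqrt n\times\sqrt n$ grid.*
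3. *If $\kappa\ge1+\zeta$ and $\kappa t\to\infty$, however slowly, then $\operatorname{Err}\to0$ on the 1D grid.*

The first two parts match, including the constant, whenever $t=o(\sqrt{\log\log n})$. They have three consequences.

- No estimator is sparsistent whenever the edge lasso is. To see this, take $\kappa=1$ and $t=\sqrt{\log\log n}$ in part 2.
- Sparsistency at noise level $c\sqrt{\log\log n}$, for any fixed $c>0$, implies data-driven sparsistency at noise level one. No smaller order has this property.
- If the oracle errs with probability $(\log n)^{-\omega(1)}$, an arbitrarily small constant-factor increase in SNR suffices on every graph.

Iterated logarithms are familiar from adaptive testing [14], where they count the scales that must be examined. Here each scale offers exponentially many wrong patterns. The upper bound rests on the fact that all of them together cost no more than one Gaussian tail. The lower bound requires signals at different scales that are individually recoverable and yet nearly orthogonal.

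### 1.1 Mathematical Preliminaries

For a vector $d$ and a vertex set $C$, write $d(C)=\sum_{v\in C}d_v$. For $C\subseteq A$, let $\partial_AC$ be the set of edges between $C$ and $A\setminus C$. We view $z\in\mathbb R^E$ as a flow whose net outflow is $D^\top z$. We say that it *routes* $D^\top z$ with *congestion* $\|z\|_\infty$. By Gale's theorem [7], a vector $d$ on $A$ with $d(A)=0$ can be routed inside $A$ with congestion at most $c$ if and only if $|d(C)|\le c|\partial_AC|$ for all $C\subseteq A$.

A vector $b$ with pattern $s$ solves (1) if and only if, for some $z$,

$$y=b+\lambda D^\top z,\qquad \|z\|_\infty\le1,\qquad z_e=s_e\ \text{ whenever } s_e\ne0. \tag{2}$$

Thus each jump carries one unit of flow from its higher end to its lower end. For fixed $\lambda$, the *cells* $\mathcal C_\lambda(s)=\{y:\hat s_\lambda(y)=s\}$ partition $\mathbb R^V$.

Given a pattern $s$, let $\mathcal A$ be the set of components left after deleting its jumps, and let $P$ average within these components. Put $g=PD^\top s$ and $x=(I-P)D^\top s$.

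**Lemma 1.3.** *The set $K(s)=\{(y,\lambda):\lambda\ge0,\ y\in\mathcal C_\lambda(s)\}$ is convex. Moreover, $y\in\mathcal C_\lambda(s)$ if and only if*

*(i) $\operatorname{sign}(D(Py-\lambda g))=s$, and*

*(ii) $|((I-P)y)(C)-\lambda x(C)|\le\lambda|\partial_AC|$ for all $A\in\mathcal A$ and $C\subseteq A$.*

*Proof.* In the variables $(b,\lambda z,\lambda)$, the constraints in (2) and $s(b)=s$ are convex, and $y$ is a linear function. Applying $P$ to (2) gives $b=Py-\lambda g$, which yields (i). Applying $I-P$ and Gale's theorem yields (ii). Both steps are reversible. □

We use three standard Gaussian facts. Call a point *$u$-deep* in a set if the open ball of radius $u$ around it lies in the set.

**(G1)** If $S$ is convex and $y\notin S$, then $\mathbb P\{y+\tau\epsilon\in S\}\le1/2$. If $S$ is convex and this probability is at least $\Phi(t)$ with $t>0$, then $y$ is $\tau t$-deep in $S$. Both statements follow from a separating hyperplane.

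**(G2)** If $\mathbb P\{\epsilon\in S\}=\Phi(a)$, then the open $u$-neighborhood of $S$ has probability at least $\Phi(a+u)$. If $f$ is $1$-Lipschitz, then $\mathbb P\{f(\epsilon)\le\mathbb Ef-u\}\le e^{-u^2/2}$. See [9].

**(G3)** If neither $S$ nor its complement is null, then $y\mapsto\Phi^{-1}(\mathbb P\{y+\tau\epsilon\in S\})$ is $1/\tau$-Lipschitz. This consequence of the Neyman–Pearson lemma underlies randomized smoothing [4].

## 2 Oracle Tuning

We first record what follows from the success of the oracle. Throughout this section $s=s(\beta)$. The observation that success with probability above $1/2$ forces noiseless recovery is known for general polyhedral penalties [8].

**Lemma 2.1.** *Suppose $\mathbb P\{\beta+\kappa\epsilon\in\mathcal C_{\lambda^*}(s)\}=q>1/2$. Then $\beta\in\mathcal C_\lambda(s)$ for all $\lambda\in[0,\lambda^*]$. Also,*

$$\mathbb P\{\beta+\sigma\epsilon\in\mathcal C_{\theta\lambda^*}(s)\}\ge q\qquad\text{whenever }0<\sigma/\kappa\le\theta\le1.$$

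*Proof.* The convex set $K(s)$ contains $(\beta,0)$, and by (G1) it contains $(\beta,\lambda^*)$. This gives the first claim. The second follows from

$$(\beta+\sigma\epsilon,\theta\lambda^*)=\tfrac\sigma\kappa(\beta+\kappa\epsilon,\lambda^*)+(\theta-\tfrac\sigma\kappa)(\beta,\lambda^*)+(1-\theta)(\beta,0).\qquad\square$$

On a graph, $O(\log n)$ values of $\lambda$ serve all signals at once. For $\sigma,\eta>0$ define

$$\Lambda=\{0\}\cup\Big\{\sigma n^{-3}(1+\eta)^i:\ 0\le i\le\Big\lceil\frac{6\log n}{\log(1+\eta)}\Big\rceil\Big\}. \tag{3}$$

**Lemma 2.2.** *Let $n\ge6$ and $\kappa\ge(1+\eta)\sigma$. Suppose $\lambda^*$ witnesses $\beta\in\mathcal R(\kappa,t)$, and let $\lambda^\circ$ be the largest point of $\Lambda$ not exceeding $\lambda^*$. Then*

$$\mathbb P\{\beta+\sigma\epsilon\in\mathcal C_{\lambda^\circ}(s)\}\ge\Phi(t)-1/n.$$

*Proof.* If $\lambda^\circ$ is neither $0$ nor $\max\Lambda$, then $\lambda^\circ\ge\lambda^*/(1+\eta)$ and Lemma 2.1 applies. For the other two cases put $y=\beta+\sigma\epsilon$. By Lemma 2.1, $y\in\mathcal C_{\lambda^*}(s)$ with probability at least $\Phi(t)$.

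Suppose $\lambda^\circ=0$, so that $\lambda^*<\sigma n^{-3}$. If $s$ vanished on an edge $uv$, then by (2) success would require $|y_u-y_v|\le2n\lambda^*$. That event has probability below $1/2$. Hence $s$ has no zeros, and $\mathcal C_{\lambda^*}(s)=\mathcal C_0(s)+\lambda^*D^\top s$. The shift has length at most $\sigma n^{-3/2}$, so it changes the probability by less than $1/n$.

Suppose $\lambda^\circ=\max\Lambda$, so that $\lambda^\circ\ge\sigma n^3$. Let $\emptyset\ne C\subsetneq A\in\mathcal A$. We must have $|x(C)|<|\partial_AC|$, since otherwise (ii) would fail at $\lambda^*$ with probability at least $1/2$. As $|A|x(C)$ is an integer,

$$|x(C)|\le|\partial_AC|-1/n .$$

Likewise $|A|g_v$ is an integer for $v\in A$, so every nonzero entry of $Dg$ has magnitude at least $n^{-2}$.

Now assume that $y\in\mathcal C_{\lambda^*}(s)$ and $\|\epsilon\|_\infty\le n/2$. The second event fails with probability at most $2ne^{-n^2/8}\le1/n$. Then $|((I-P)y)(C)|\le\sigma n^2\le\lambda^\circ/n$, so (ii) holds at $\lambda^\circ$. For (i), consider $s_e(D(Py-\lambda^\circ g))_e$ on a jump $e$. If $s_e(Dg)_e\ge0$, this quantity is at least its value at $\lambda^*$, which is positive. Otherwise it exceeds $-\sigma n+\lambda^\circ n^{-2}\ge0$. □

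A stronger oracle may choose $\lambda$ after seeing the noise, as in the general sign consistency of Zhao and Yu [16]. It gains at most a constant factor. Our results therefore also show how to pick the true pattern out of a solution path that is likely to contain it.

**Proposition 2.3.** *Let $0<\alpha<1/4$. If $\mathbb P\{\exists\lambda:\hat s_\lambda(\beta+4\kappa\epsilon)=s\}\ge1-\alpha$, then $\beta\in\mathcal R(\kappa,\Phi^{-1}(1-2\alpha))$.*

*Proof.* If $s=0$, every large $\lambda$ works. Otherwise $\bar\lambda=\sup\{\lambda:(\beta,\lambda)\in K(s)\}$ is finite. With probability at least $1-2\alpha$ there are $\lambda_\pm$ with $(\beta\pm4\kappa\epsilon,\lambda_\pm)\in K(s)$. Averaging these two points gives $\lambda_+\le2\bar\lambda$. Hence

$$(\beta+\kappa\epsilon,\bar\lambda/2)=\tfrac14(\beta+4\kappa\epsilon,\lambda_+)+\tfrac34\big(\beta,(2\bar\lambda-\lambda_+)/3\big)\in K(s).\qquad\square$$

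## 3 Stable Tuning

Our rule takes the least regularization that is stable, as in [10, 15]. It measures stability by adding noise, a device that goes back at least to [2].

Fix $t,\tau>0$ and $\eta\in(0,1/4)$. Define $\Lambda$ by (3) with $\sigma=\sqrt{1+\tau^2}$, and put

$$q_i=\Phi((1-i\eta)t),\qquad M=\lceil2(q_2-q_3)^{-2}\log n\rceil .$$

The **stable edge lasso** proceeds as follows.

1. Draw independent $\xi_1,\dots,\xi_M\sim N(0,I)$.
2. Call $\lambda\in\Lambda$ *stable* if $\hat s_\lambda(y+\tau\xi_i)=\hat s_\lambda(y)$ for at least $(q_2+q_3)M/2$ indices $i$.
3. Return $\hat s_\lambda(y)$ for the smallest stable $\lambda$. If there is none, return any pattern.

**Theorem 3.1.** *Suppose $n\ge6$, $q_0-q_1\ge1/n$ and $\kappa\ge(1+\eta)\sqrt{1+\tau^2}$. Put $u=(1-3\eta)\tau t$. For every graph and every $\beta\in\mathcal R(\kappa,t)$, the stable edge lasso errs with probability at most*

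$$|\Lambda|e^{-u^2/2}+e^{-\eta^2\tau^2t^2/2}+|\Lambda|/n. \tag{4}$$

The proof needs two lemmas. Depth within a cell has been studied as a measure of conditioning for the lasso [1]. The first lemma shows that it also controls error, however many cells there are.

**Lemma 3.2.** *If $\mathbb P\{y\in S\}=\Phi(-a)$ with $a\ge0$, then for $u>0$,*

$$\mathbb P\{y\text{ is }u\text{-deep in }S\}\le e^{-u^2/2-ua}\,\mathbb P\{y\in S\}.$$

*Consequently, if $\beta\in\mathcal C_\lambda(s)$, then the probability that $y$ is $u$-deep in some cell $\mathcal C_\lambda(s')$ with $s'\ne s$ is at most $e^{-u^2/2}$.*

*Proof.* The open $u$-neighborhood of the set of $u$-deep points lies in $S$. By (G2), that set has probability at most $\Phi(-a-u)$. The normal density satisfies $\varphi(v+u)\le e^{-u^2/2-ua}\varphi(v)$ for $v\ge a$, and integrating gives the first claim.

Each cell with $s'\neq s$ is convex and omits $\beta$, so it has probability at most $1/2$ by (G1). Apply the first claim to each of these cells and sum. The cells are disjoint, so their probabilities add to at most one. □

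**Lemma 3.3.** *Let $h(y)=\mathbb P_\xi\{y+\tau\xi\in S\}$. If $\mathbb P\{\beta+\sqrt{1+\tau^2}\,\epsilon\in S\}\ge\Phi(t_1)$ and $0<t_2<t_1$, then*

$$\mathbb P\{h(y)<\Phi(t_2)\}\le e^{-\tau^2(t_1-t_2)^2/2}.$$

*Proof.* We may assume that $S$ does not have full measure. By (G3), the function $f=\max(\Phi^{-1}(h),0)$ is $1/\tau$-Lipschitz. Since $\Phi$ is concave on $[0,\infty)$,

$$\Phi(\mathbb Ef)\ge\mathbb E\Phi(f)\ge\mathbb Eh\ge\Phi(t_1).$$

Thus $\mathbb Ef\ge t_1$, and (G2) completes the proof. □

*Proof of Theorem 3.1.* Let $s=s(\beta)$, take $\lambda^\circ$ from Lemma 2.2, and put $h_\lambda(y)=\mathbb P_\xi\{\hat s_\lambda(y+\tau\xi)=\hat s_\lambda(y)\}$. By Hoeffding's inequality, outside an event of probability $|\Lambda|/n$, every $\lambda$ with $h_\lambda(y)\ge q_2$ is stable and no $\lambda$ with $h_\lambda(y)<q_3$ is stable.

By Lemmas 2.2 and 3.3, outside an event of probability $e^{-\eta^2\tau^2t^2/2}$ we have $\mathbb P_\xi\{y+\tau\xi\in\mathcal C_{\lambda^\circ}(s)\}\ge q_2$. Then (G1) gives $y\in\mathcal C_{\lambda^\circ}(s)$, so $\lambda^\circ$ is stable and its pattern is correct.

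An error now requires some $\lambda<\lambda^\circ$ in $\Lambda$ with $\hat s_\lambda(y)\ne s$ and $h_\lambda(y)\ge q_3$. By (G1), $y$ is then $u$-deep in a wrong cell. Lemma 2.1 gives $\beta\in\mathcal C_\lambda(s)$, so by Lemma 3.2 this has probability at most $e^{-u^2/2}$ for each $\lambda$. □

*Proof of Theorem 1.2, part 1.* Decreasing $t$ enlarges $\mathcal R(\kappa,t)$. We may therefore run the rule with

$$t_*=\min\{t,\ \eta^{-1}\sqrt{2\log\log n}\},\qquad \tau=\frac{\sqrt{2\log\log n}}{(1-4\eta)t_*}.$$

Then $1+\tau^2\le(1-4\eta)^{-2}(1+\eta^2+2t^{-2}\log\log n)$, so the condition on $\kappa$ holds for a small $\eta=\eta(\zeta)$. For large $n$, each gap $q_i-q_{i+1}$ with $i\le2$ is at least $\eta t_0\varphi(t_*)\ge(\log n)^{-O(1)}$. Hence $q_0-q_1\ge1/n$ and $M=(\log n)^{O(1)}$. Finally, $|\Lambda|=O(\log n)$ and $u^2/2=c\log\log n$ for a constant $c>1$, so (4) tends to zero. □

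## 4 Impossible Recovery

We now construct $J$ signals that the oracle recovers at $J$ different values of $\lambda$, but that cannot be told apart from data. Picture a small hub joined to $J$ blocks, where each block is much smaller and more firmly attached than the one before. Signal $j$ raises the hub together with blocks $j,\dots,J$. At the right $\lambda$ the earlier blocks detach. They have no edges between them, so their random ordering does not affect the pattern.

We first work with block averages. Let $r$ be large and $J\le r$. Let $\ell_0,\dots,\ell_J>0$ satisfy $\ell_{k+1}\le\ell_k/r$ for $1\le k<J$ and $\ell_0\le\ell_J/r$. Block $k$ has size $\ell_k^2$, block $0$ is the hub, and block $k\ge1$ is attached with strength $w_k=r^{2k}$. Consider

$$\min_b\ \frac12\sum_{k=0}^J\ell_k^2(\bar y_k-b_k)^2+\lambda\sum_{k=1}^Jw_k|b_k-b_0|,\qquad \bar y_k=\beta_k+Z_k/\ell_k, \tag{5}$$

with independent standard normal $Z_k$. For $1\le j\le J$ put

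$$H_j=\{0,j,j+1,\dots,J\},\qquad\beta^j=(\mu/\ell_j)\mathbf 1_{H_j},\qquad\lambda_j=r\ell_j/w_j .$$

**Lemma 4.1.** *There is an absolute constant $c_0$ with the following property for all large $r$. Let $0<t\le\sqrt{2\log r}$, $\mu=t+(c_0+1)r^{-1/2}$ and $\beta=\beta^j$. With probability at least $\Phi(t)+r^{-2}$ there are $b$ and $\theta$ such that*

$$\ell_k^2(\bar y_k-b_k)=\lambda_jw_k\theta_k\quad(k\ge1),\qquad\ell_0^2(\bar y_0-b_0)=-\lambda_j\sum_{k\ge1}w_k\theta_k, \tag{6}$$

*where $b_k<b_0$ and $\theta_k=-1$ for $1\le k<j$, while $b_k=b_0$ and $|\theta_k|\le1/4$ for $k\ge j$. In particular, the solution of (5) at $\lambda_j$ has the pattern of $\beta^j$.*

*Proof.* Let $W=\sum_{1\le k<j}w_k$, so that $\lambda_jW\le2\ell_j/r$. Put

$$\nu=\frac{\sum_{k\in H_j}\ell_kZ_k-\lambda_jW}{\sum_{k\in H_j}\ell_k^2}.$$

For $1\le k<j$, take $\theta_k=-1$ and $b_k=\bar y_k+\lambda_jw_k/\ell_k^2$. For $k\in H_j$, take $b_k=\mu/\ell_j+\nu$. For $k\ge j$, take $\theta_k=(\ell_kZ_k-\ell_k^2\nu)/(\lambda_jw_k)$. These choices satisfy (6).

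On the event $\max_k|Z_k|\le\sqrt r$, the geometric decay of the $\ell_k$ gives

$$\ell_j\nu=Z_j+O(r^{-1/2}),\qquad\ell_jb_k=O(r^{-1/2})\quad(1\le k<j).$$

For $k\ge j$ we have $\lambda_jw_k\ge r\ell_j$, and so $\theta_k=O(r^{-1/2})$. All the conclusions therefore hold if in addition $\mu+Z_j\ge c_0r^{-1/2}$, for a suitable $c_0$.

The two events hold together with probability at least $\Phi(t+r^{-1/2})-2(J+1)e^{-r/2}$. Since $t\le\sqrt{2\log r}$, the difference $\Phi(t+r^{-1/2})-\Phi(t)$ is at least a constant times $r^{-3/2}$. □

**Lemma 4.2.** *Suppose $J\to\infty$, $t\ge t_0$, $\kappa\ge1$ and $\kappa t\le(1-\zeta')\sqrt{2\log J}$ for a fixed $\zeta'>0$. Take $\mu$ as in Lemma 4.1, draw $j$ uniformly, and let $\beta=\kappa\beta^j$. Then every guess of $j$ based on $\bar y$ is correct with probability $o(1)$.*

*Proof.* The vector $(\ell_k\bar y_k)_k$ has identity covariance. Its mean is within $O(\kappa\mu/r)=o(1)$ of $\kappa\mu e_j$, so replacing the mean by $\kappa\mu e_j$ changes probabilities by $o(1)$. The Bayes rule then picks the largest of the coordinates $1,\dots,J$. It succeeds with probability $\mathbb P\{\kappa\mu+Z_1>\max_{2\le k\le J}Z_k\}$. This tends to zero, because $\kappa\mu=\kappa t+o(1)$ and the maximum is $(1+o_P(1))\sqrt{2\log J}$. □

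The $J$ signals have distinct patterns, so recovering the pattern identifies $j$. Also, $\beta\in\mathcal R(1,t)$ implies $\kappa\beta\in\mathcal R(\kappa,t)$. This already shows that part 1 of Theorem 1.2 fails for general penalties.

**Corollary 4.3.** *There are matrices $D\in\mathbb R^{(n-1)\times n}$ for which, with $D$ used in (1) and Definition 1.1, $\operatorname{Err}\to1$ whenever $t\ge t_0$ and $1\le\kappa\le(1-\zeta)t^{-1}\sqrt{2\log n}$.*

*Proof.* Take $J=n-1$ and $r=n$. In the coordinates $\ell_kb_k$, problem (5) has the form (1) with standard noise. Apply Lemmas 4.1 and 4.2. □

## 5 Examples

In a graph the block sizes must be integers, which leaves room for only about $\log n/\log\log n$ blocks. For both constructions below we take

$$r=2\lceil\log n\rceil,\qquad J=\Big\lfloor\frac{\log n}{50\log r}\Big\rfloor,\qquad R=r^J,\qquad\ell_k=R^{20}r^{-k}\quad(k\ge1). \tag{7}$$

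Then $\log J\sim\log\log n$, $w_k\le R^2$ and $\lambda_j\ge rR^{17}$. The remaining task is to extend (6) to a solution of (2) by routing flow inside each block.

### 5.1 Star of Complete Graphs

The lower bound already holds for signals with two values.

**Proposition 5.1.** *For all large $n$ there is a graph on $n$ vertices for which part 2 of Theorem 1.2 holds, even if $\beta$ is restricted to multiples of indicator vectors.*

*Proof.* Let $B_0$ be a single vertex. For $2\le k\le J$, let $B_k$ be a complete graph on $\ell_k^2$ vertices. Let $B_1$ be a complete graph on all remaining vertices, and increase $\ell_1$ to $\sqrt{|B_1|}$. Join $B_0$ to a set $I_k$ of $w_k$ vertices in each $B_k$.

On the event of Lemma 4.1, send $\theta_k$ along each edge from $I_k$ to $B_0$. By (6), what remains to be routed in $B_k$ is

$$d=\tilde\epsilon/\lambda_j+\theta_k\big(w_k/|B_k|-\mathbf 1_{I_k}\big),$$

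where $\tilde\epsilon$ is the noise minus its block mean. With probability $1-o(r^{-2})$ we have $\|\epsilon\|_\infty\le r$, and then $\|d\|_\infty\le2$. Sending $(d_v-d_{v'})/|B_k|$ from $v$ to $v'$ routes $d$ with congestion below one. Thus $\beta^j\in\mathcal R(1,t)$. The block means are sufficient for $j$, so Lemma 4.2 applies. □

### 5.2 1D and 2D Fused Lasso

The 2D grid has no bottlenecks of its own, but a signal can create them. We surround a copy of the star by vertices with very large values. Their signs are chosen so that the flows they force into the star cancel locally.

**Proposition 5.2.** *Let $n$ be a large square, use the parameters (7), and take $t$ and $\mu$ as in Lemma 4.1. The $\sqrt n\times\sqrt n$ grid contains disjoint sets $B_0,\dots,B_J$ with $|B_k|=\ell_k^2$ for $k\ge1$ and $|B_0|\le R^{26}$. It also carries $J$ signals in $\mathcal R(1,t)$ with distinct patterns. They agree outside these sets, and the $j$th equals $\beta^j_k$ on $B_k$.*

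Part 2 of Theorem 1.2 follows from this proposition and Lemma 4.2.

On the 1D grid, a wrong cell can have appreciable probability only when $\lambda$ is comparable to the length of the longest true segment. This removes the union bound over $\Lambda$.

**Proposition 5.3.** *On the 1D grid, run the stable edge lasso with the points of $\Lambda\cap(0,1/10)$ removed. Under the hypotheses of Theorem 3.1, if $u\ge1$, the first term of (4) may be replaced by $c_\eta e^{-u^2/2}$, where $c_\eta$ depends only on $\eta$.*

To obtain part 3 of Theorem 1.2, fix $\eta<\min(\zeta,1/4)$ and define $\tau$ by $\kappa=(1+\eta)\sqrt{1+\tau^2}$. Replace $t$ by $t_*=\min(t,\sqrt{\log\log n})$. Then $\tau/\kappa$ is bounded below, so $\tau t_*\to\infty$ and all three error terms vanish.

Both propositions are proved in the supplementary material.

## 6 Discussion

Allowing $\lambda$ to depend on the signal credits the edge lasso with more than any estimator can deliver. On graphs the excess is at most of order $\sqrt{\log\log n}$ in SNR, and the 2D grid attains this worst case. Since Theorem 3.1 assumes only that some tuning succeeds, every sufficient condition for sparsistency yields a guarantee for the same data-driven rule.

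Several questions remain open. When $t$ is of order $\sqrt{\log\log n}$, we show that the cost is bounded but do not identify its constant. We have not characterized the graphs on which tuning is free. Our grid signals take many values, and we do not know whether two values suffice there. Finally, Lemma 2.2 uses integrality, so arbitrary edge weights are not covered.

## 7 Supplementary Material

*Proof of Proposition 5.2.*

**Step 1: the signals.** Put $m=R^5$ and $c_k=kR^{20}$. In $\mathbb Z^2$ define blocks, teeth and a strip by

$$B_k=(c_k-w_k,\ c_k-w_k+\ell_k]\times(0,\ell_k],$$

$$T_k=(c_k-m,\ c_k]\times(-m,0],\qquad S=(0,c_J]\times(-2m,-m],$$

for $1\le k\le J$. The hub is $B_0=S\cup T_1\cup\dots\cup T_J$. Its size is at most $2JR^{25}\le R^{26}$, so $\ell_0=\sqrt{|B_0|}\le\ell_J/r$.

The blocks $B_1,\dots,B_J$ are pairwise nonadjacent. Block $B_k$ meets the hub in a *neck* of $w_k$ vertical edges. These join a set $I_k$ at the left end of the bottom row of $B_k$ to a set $I_k'$ at the right end of the top row of $T_k$. The union $U=B_0\cup\dots\cup B_J$ has diameter $o(\sqrt n)$, so we may position the grid with $U$ in its interior.

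For $v=(v_1,v_2)$ let

$$\psi(v)=-(-1)^{v_1+\lfloor v_2/2\rfloor}.$$

Give the vertices outside $U$ distinct nonzero multiples of $n$, with signs $\psi$. On $B_k$, give signal $j$ the value $\beta^j_k$. Its jumps inside $U$ are exactly the necks with $k<j$, so the $J$ patterns are distinct.

**Step 2: the flow across the boundary of $U$.** For $v\in U$, the jumps leaving $U$ force the outflow

$$F(v)=-\sum_{v'\sim v,\ v'\notin U}\psi(v').$$

Since $r$ is even, each of $B_k$, $T_k$ and $S$ is a union of tiles $\{2i-1,2i\}\times\{2i'-1,2i'\}$. The sign $\psi$ alternates around each tile. A vertex $v$ has two neighbors outside its tile: a horizontal one with sign $-\psi(v)$, and a vertical one with sign $\psi(v)$. Hence

$$F(v)=\psi(v)\big(\chi_1(v)-\chi_2(v)\big),$$

where $\chi_1$ and $\chi_2$ indicate that the respective neighbor lies outside $U$.

Within a tile, $\chi_1$ depends only on the column and $\chi_2$ only on the row. So $F$ sums to zero on the tile, and it takes one of three forms there: it vanishes, it has one $+1$ and one $-1$, or it equals $\pm\psi$. In each case it can be routed around the tile with congestion at most $1/2$. For any union of tiles $Q\subseteq U$ this gives

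$$F(Q)=0,\qquad|F(C)|\le\tfrac12|\partial_QC|\quad(C\subseteq Q). \tag{8}$$

Direct evaluation gives $F=+1$ at the bottom left corner of $B_k$ and $F=-1$ at the top right corner of $T_k$.

**Step 3: dispersing the flow through a neck.** Let $(Q,I)$ be $(B_k,I_k)$ or $(T_k,I_k')$, and let $v^*$ be the corner of $Q$ in $I$. Write $w=w_k$, and let $\ell$ be the side of $Q$, so that $\ell\ge8w^2$. Suppose $|\theta|\le1/4$ or $\theta=-F(v^*)$. We claim that

$$\theta\big(w/|Q|-\mathbf 1_I\big)-F\quad\text{can be routed in }Q\text{ with congestion at most }1-\frac1{8w}. \tag{9}$$

This vector sums to zero on $Q$. By Gale's theorem it is enough to consider sets $C$ with $|C|\le\ell^2/2$.

Join each vertex of $C$ to each vertex of $Q\setminus C$ by the path that moves first horizontally and then vertically. A directed edge lies on at most $\ell^3/4$ such paths, so $|C|\le\ell|\partial_QC|$. The constant term in (9) therefore contributes at most $(w/\ell)|\partial_QC|\le|\partial_QC|/(8w)$. It remains to prove

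$$\big|\theta|C\cap I|+F(C)\big|\le\Big(1-\frac1{4w}\Big)|\partial_QC|. \tag{10}$$

By summing over components, we may take $C$ connected. If $C\cap I=\emptyset$ or $|\partial_QC|\ge4w$, then (8) bounds the left side by $\frac34|\partial_QC|$. So suppose that $C$ meets $I$ and $|\partial_QC|<4w$.

If $C$ contained a full row, it would contain more than $\ell-4w\ge\ell/2$ full columns, which is impossible. Likewise it contains no full column. Thus, if $C$ meets $p_1$ rows and $p_2$ columns, then $p_1+p_2\le|\partial_QC|<4w$. Being connected, $C$ touches only the two sides of $Q$ through $v^*$.

If $|\theta|\le1/4$, the left side of (10) is at most $p_2/4+|\partial_QC|/2$, which suffices. If $\theta=-F(v^*)$, it is the absolute value of a sum of terms $\pm1$, one for each edge from $C$ that leaves $Q$. At most $p_2$ of these edges are vertical and at most $p_1$ are horizontal. When $v^*\notin C$, the row containing $I$ contributes no horizontal edge. When $v^*\in C$, the two terms at $v^*$ cancel. Either way the left side is at most $p_1+p_2-1\le|\partial_QC|-1$. This proves (10), and hence (9).

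**Step 4: routing the noise.** Let $\tilde\epsilon$ be the noise minus its mean on each $B_k$. In $B_0$, route $\tilde\epsilon$ along a spanning tree. In $B_k$ with $k\ge1$, route the deviations from the row means along the rows, and route the remainder along the columns.

The flow on each edge is then a centered Gaussian with variance at most $|B_0|$ or $\ell_k$, hence at most $R^{26}$. With probability at least $1-6ne^{-r^2/2}\ge1-r^{-2}$, all these flows are at most $rR^{13}$ in magnitude and $\|\epsilon\|_\infty\le r$. On this event $\tilde\epsilon/\lambda_j$ is routed with congestion at most $R^{-4}$.

**Step 5: verifying (2).** Work on the intersection of this event with that of Lemma 4.1, which has probability at least $\Phi(t)$. Let $s$ be the pattern of signal $j$. Set the fit equal to $b_k$ on $B_k$ and to $y-\lambda_jD^\top s$ outside $U$. Every fitted value is within $o(n)$ of the signal, so the signs on edges not contained in $U$ are correct. Lemma 4.1 gives the correct signs inside $U$.

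Send $\theta_k$ from $B_k$ to the hub along each edge of the $k$th neck. By (6), what remains to be routed in $B_k$ is

$$\tilde\epsilon/\lambda_j+\theta_k\big(w_k/|B_k|-\mathbf 1_{I_k}\big)-F.$$

Either $|\theta_k|\le1/4$ or $\theta_k=-1=-F(v^*)$, so Steps 3 and 4 apply.

What remains in the hub is

$$\tilde\epsilon/\lambda_j-\sum_k\theta_k\big(w_k/|B_0|-\mathbf 1_{I_k'}\big)-F.$$

Apply (9) in each $T_k$ with $\theta=-\theta_k$. Route $-F$ in $S$ by Step 2, and the noise by Step 4. This leaves

$$\sum_k\theta_kw_k\big(\mathbf 1_{T_k}/m^2-1/|B_0|\big).$$

This vector has sum zero and $\ell_1$ norm at most $4R^2$. It is constant on each of the $m\times m$ squares that form the hub, and these squares are adjacent in the pattern of a tree.

Routing along that tree moves at most $2R^2$ between adjacent squares. Carry out each move by sending equal amounts from every vertex straight to its translate in the next square. One move has congestion at most $2R^2/m$, and each edge takes part in at most two moves. The total congestion inside the sets $B_0,\dots,B_J$ is therefore at most

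$$1-\frac1{8R^2}+\frac4{R^3}+\frac1{R^4}<1.$$

So (2) holds, and signal $j$ belongs to $\mathcal R(1,t)$. □

*Proof of Proposition 5.3.* On the 1D grid, vertices that are fused at some $\lambda$ stay fused as $\lambda$ increases [6]. The solution is continuous in $\lambda$, so a jump present at $\lambda$ is present with the same sign at all smaller values.

Let $s=s(\beta)$, and take $\lambda^*$ and $\lambda^\circ$ from Lemma 2.2. If $\lambda^*\ge1/5$, then $\lambda^\circ$ is not among the removed points. Suppose instead that $\lambda^*<1/5$. A zero of $s$ would then require two neighboring observations to differ by at most $4/5$, which has probability below $1/2$ at any noise level $\kappa\geq1$. So $s$ has no zeros, $\mathcal C_{\lambda^*}(s)\subseteq\mathcal C_0(s)$, and we may take $\lambda^\circ=0$.

We now follow the proof of Theorem 3.1. On the event $y\in\mathcal C_{\lambda^\circ}(s)$, any wrong pattern $s'$ at $\lambda<\lambda^\circ$ has all the signed jumps of $s$ and at least one more. Let $\Phi(-a_\lambda)\le1/2$ be the largest probability of a cell $\mathcal C_\lambda(s')$ of this kind. By Lemma 3.2 and $u\ge1$, the first term of (4) may be replaced by $e^{-u^2/2}\sum_{\lambda<\lambda^\circ}e^{-a_\lambda}$.

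Let $L$ be the length of the longest true segment. We will show that for $\lambda\ge1/10$, with an absolute implied constant,

$$\Phi(-a_\lambda)=O\big(\min\{L/\lambda,\ (\lambda/L)^{1/16}\}\big). \tag{11}$$

Since $\Phi(-a)$ is at least a constant times $e^{-a^2}$, this gives $a_\lambda^2\ge|\log(\lambda/L)|/16-O(1)$. The sum over the geometric grid is then bounded in terms of $\eta$ alone, and $\lambda=0$ adds at most one.

For a piece of length $\ell$ in any pattern, let $f_1,f_2\in\{0,\pm1\}$ be the outflows across its two ends. On a path, condition (ii) need only be checked on the sets $C_k$ consisting of the first $k$ vertices, $1\le k<\ell$. Writing $S_k=\epsilon(C_k)$, and assuming that $\beta$ is constant on the piece, the condition reads

$$\Big|S_k-\frac k\ell S_\ell-\lambda x(C_k)\Big|\le\lambda,\qquad x(C_k)=f_1-\frac k\ell(f_1+f_2). \tag{12}$$

**The first bound in (11).** The pattern $s'$ splits some true segment, of length $2\le\ell\le L$. With the flows at its ends fixed, the fit on this segment solves a strictly convex problem, and it is constant if (12) holds. So (12) fails for this segment whenever $y\in\mathcal C_\lambda(s')$.

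We cannot have $f_1=-f_2\ne0$, since the oracle would then fail with probability at least $1/2$. In all other cases $1-|x(C_k)|\ge\min(k,\ell-k)/\ell$. Let $X$ be the largest absolute average of $\epsilon$ over an initial or final part of the segment. Then $|S_k-kS_\ell/\ell|\le2X\min(k,\ell-k)$, so failure of (12) requires $X>\lambda/(2L)$. Doob's inequality for the reverse martingale $S_k/k$ gives $\mathbb EX=O(1)$, and Markov's inequality gives the bound.

**The second bound in (11).** We may assume that $\lambda/L$ is small. Consider the pieces of $s'$ inside a longest true segment.

Suppose first that all of them are shorter than $\sqrt{\lambda L}$, so that there are at least $\sqrt{L/\lambda}$ of them. At a jump, the higher piece has $g\ge0$ and the lower piece has $g\le0$. Condition (i) therefore fixes the order of their noise averages, an event of probability $1/2$. Taking disjoint pairs of adjacent pieces bounds the probability of the cell by $2^{-\lfloor\sqrt{L/\lambda}/2\rfloor}$, which suffices.

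Otherwise some piece has length $\ell\ge\sqrt{\lambda L}$. Put $\gamma=\lambda/\ell\le\sqrt{\lambda/L}$. Since $s'\ne0$, the piece borders a jump, and we number its vertices from that end. Then $f_1=\pm1$, and (12) implies

$$f_1S_k\ge-k\big(2\gamma+|S_\ell|/\ell\big)\qquad(1\le k<\ell).$$

As $1/\ell\le10\gamma$, Chebyshev's inequality gives $\mathbb P\{|S_\ell|/\ell>\gamma^{1/4}\}\le10\gamma^{1/2}$. Outside that event, $f_1S_k\ge-1$ for all $k\le\gamma^{-1/4}/3$. A standard Gaussian random walk stays above $-1$ for $N$ steps with probability $O(N^{-1/2})$. The cell therefore has probability $O(\gamma^{1/8})=O((\lambda/L)^{1/16})$, which proves (11). □
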